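# On lifting the linear relaxation of the $p$-median problem in planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the natural linear relaxation of the $p$-median problem, without opening costs, when distances are measured in a network with no $K_h$ minor. This includes planar networks and the Euclidean plane. We prove that after $(h/\varepsilon)^{O(1)}$ rounds of lift-and-project, some solution with $p+1$ centers costs at most $1+\varepsilon$ times the value of the relaxation with $p$ centers. Neither the rounds nor the extra center can be dispensed with. For the maximization version on the same networks, which includes the maximal covering location problem, no extra center is needed.

*Keywords:* $p$-median problem; Integrality gap; Lift-and-project; Excluded minor

## 1. Introduction

In the $p$-median problem ($p$MP) one places $p$ centers in a network so as to minimize the total distance from the customers to their nearest centers. The problem is polynomial on trees and NP-hard on planar networks [1]. Its natural linear relaxation goes back to ReVelle and Swain [2]. It has long been observed that on geographic instances this relaxation is exact or nearly so [3].

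Formally, a *network* is a connected undirected graph $G=(V,E)$ with positive edge lengths, and $d$ is its shortest path distance. We are given a set $U\subseteq V$ of *customers* with demands $w(u)>0$, a set $F\subseteq V$ of *sites*, and a positive integer $p$. The cost of a nonempty set $X\subseteq F$ of centers is $\mathrm{cost}(X)=\sum_u w(u)d(u,X)$. We denote by $\mathrm{OPT}_k$ the least cost of a set of at most $k$ centers. The relaxation minimizes

$$c(x)=\sum_{u\in U}\sum_{v\in F}w(u)d(u,v)x(u,v)$$

over the polytope $P$ defined by

$$\sum_{v\in F}y(v)\le p,\tag{1}$$
$$\sum_{v\in F}x(u,v)=1\quad\forall u\in U,\tag{2}$$
$$0\le x(u,v)\le y(v)\le1\quad\forall u\in U,\ v\in F.\tag{3}$$

Baïou and Barahona [4] characterized the directed graphs of permitted assignments for which such a system, with equality in (1), is integral for every $p$. They found two kinds of obstructions, namely four small claw-shaped graphs and certain odd cycles. Among connected undirected graphs, only chains and cycles avoid both. Thus exactness is rare in the worst case. The gap does not even vanish for random points in the plane, where it tends to about $0.3$ percent for a wide range of $p$ [5]. For general metrics it is bounded by a constant [6], and there are roundings that open a constant number of extra centers [7,8]. Stars show that it is at least $2$ on trees.

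On the other hand, $p$MP has approximation schemes in the plane, by dynamic programming [9], and in networks that exclude a minor, by local search [10]. These schemes do not use the relaxation. This leaves the question of whether the relaxation is only a bounded number of generic strengthening steps away from being nearly exact on such networks. For stable sets and vertex covers in graphs that exclude a minor the answer is positive [11], but there each constraint lives on one edge of the graph. In (1)–(3) every customer is linked to every site, and we know of no comparable result.

**Our main contributions.** We answer this question using a weak form of lift-and-project, in which one round takes the disjunction over the site that serves one customer.

**Definition 1.** Let $P^0=P$ and
$$P^{r+1}=\bigcap_{u\in U}\mathrm{conv}\{(x,y)\in P^r:\ x(u,v)\in\{0,1\}\text{ for all }v\in F\}.$$
Let $\mathrm{LP}^r_p$ be the minimum of $c(x)$ over $P^r$.

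Clearly $\mathrm{LP}^r_p\le \mathrm{OPT}_p$. For $r\ge1$, Balas's description of a union of polytopes [12] gives an extended formulation of $P^r$ of size $(|U||F|)^{O(r)}$. It depends only on $|U|$, $|F|$, $p$ and $r$, and not on the network. The polytope $P^r$ contains level $r$ of the Lovász–Schrijver [13] and Sherali–Adams [14] hierarchies (Observation 6). Hence the next two theorems also hold for those hierarchies.

**Theorem 2.** *For $h\ge3$ and $0<\varepsilon<1$ there is an integer $r\le(h/\varepsilon)^{O(1)}$ such that, for every instance on a network with no $K_h$ minor and every $p$,*
$$\mathrm{OPT}_{p+1}\le(1+\varepsilon)\,\mathrm{LP}^r_p.$$

Finitely many points in a normed plane are covered, with $h=5$. To see this, draw all segments between the points and put a node at each crossing.

A common variation gives customer $u$ a profit $g_u(d(u,X))$, where $g_u$ is nonnegative and nonincreasing. The bank account model of [15] has this form when profits decrease with distance, and step functions give the maximal covering location problem [16].

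**Theorem 3.** *For $h\ge3$ and $0<\varepsilon<1$ there is an integer $r\le(h/\varepsilon)^{O(1)}$ such that, on every network with no $K_h$ minor, for every $p$ and all nonnegative nonincreasing functions $g_u$,*
$$\max_{(x,y)\in P^r}\sum_{u,v}g_u(d(u,v))x(u,v)\le(1+\varepsilon)\max_{1\le|X|\le p}\sum_u g_u(d(u,X)).$$

The two kinds of obstructions in [4] explain the form of Theorem 2. Claws force the extra center, and odd cycles force the lifting.

**Theorem 4.** (i) *For every $r$ and $\gamma>0$ there is an instance on a tree for which $\mathrm{OPT}_p$ is positive and at least $2-\gamma$ times the value of level $r$ of the Sherali–Adams hierarchy of (1)–(3).*

(ii) *There are planar instances with arbitrarily large $p$ for which $\mathrm{OPT}_{9p/8}\ge\frac98\mathrm{LP}^0_p>0$.*

**Sketch of the Proof.** The key step is a separator theorem for *fractional* solutions (Lemma 11). Apart from a set of small $y$-mass, the sites split into pieces of bounded mass, and every ball of bounded mass lies essentially in one piece. Each piece is rounded by conditioning on the assignment of a few customers. This gives a random set that meets every ball almost as often as the fractional solution does (Theorem 10).

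The rounding opens a small fraction of additional centers. To remove them, we compare the fractional solution with an optimal one and apply the rounding only where the two differ substantially. If they differ in many places, the loss is absorbed by the marginal price of a center. If they differ in few places, conditioning makes the whole solution nearly integral, and it can then be rounded with one extra center. □

Several ingredients come from elsewhere. Voronoi cells are used as in [10,17,18], and the sampling argument in Lemma 11 is that of Clarkson and Shor [19]. Conditioning with a quadratic potential is familiar from [20]. Setting aside isolated centers is in the spirit of [7,10,21]. Theorem 4(i) exploits the known weakness of the Sherali–Adams hierarchy on knapsack constraints [22].

Section 2 contains preliminaries. Section 3 gives the rounding theorem, and Section 4 treats nearly integral points. Theorems 2, 3 and 4 are proved in Sections 5, 6 and 7. Section 8 concludes with a consequence for exactly $p$ centers.

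## 2. Preliminaries

Until the end of Section 6, $G$ has no $K_h$ minor. The notation $O(\cdot)$ hides only absolute constants. For $H\subseteq V$, we write $y(H)$ and $x(u,H)$ for the sums over $H\cap F$. A *ball* is a set $B(q,t)=\{v\in V:d(q,v)\le t\}$ with $q\in V$ and $t\ge0$. We put $d(u,\emptyset)=\infty$ and $a^+=\max(a,0)$.

We use three known facts.

- **(F1)** There is $\alpha=O(h\sqrt{\log h})$, $\alpha\ge 1$, such that a graph with $n$ nodes and no $K_h$ minor has at most $\alpha n$ edges [23].
- **(F2)** For $t\ge1$, one can remove at most $4h^{3/2}n/\sqrt t$ nodes from such a graph so that every component has at most $t$ nodes.
- **(F3)** If $Z$ is a function of finitely many independent random variables and $Z_j$ is a function of all but the $j$th, then $\mathrm{Var}\,Z\le\sum_j\mathbb E(Z-Z_j)^2$. This is the Efron–Stein inequality [24, Theorem 3.1].

For (F2), a component with $m>t$ nodes can be split into components of size at most $m/2$ by removing at most $h^{3/2}\sqrt m$ nodes [25]. Charge $h^{3/2}/\sqrt m$ to each of its nodes and repeat. The charges to a node are bounded by a geometric series.

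**Observation 5.** *Let $(x,y)\in P^{r+1}$ and $u\in U$. Then $(x,y)=\sum_v x(u,v)(x^v,y^v)$, where the sum is over the sites with $x(u,v)>0$, $(x^v,y^v)\in P^r$, and $x^v(u,v)=y^v(v)=1$.*

To *query* $u$ is to replace $(x,y)$ by $(x^v,y^v)$ with probability $x(u,v)$. We call $v$ the *answer*. Starting in $P^r$ we can make $r$ queries, chosen adaptively. The successive points form a martingale in $P$, and a variable that reaches $1$ stays there.

**Observation 6.** *Level $r$ of the Lovász–Schrijver hierarchy, and hence of the Sherali–Adams hierarchy [26], is contained in $P^r$.*

**Proof.** Use induction on $r$. A point of level $r+1$ is column $0$ of a symmetric matrix whose diagonal equals that column and whose columns lie in the cone over level $r$. Every column satisfies the homogenized equation (2). By symmetry, the columns indexed by $x(u,v)$, $v\in F$, add up to column $0$. Normalizing the nonzero ones gives the required convex combination. □

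The next construction is used twice. Let $(x,y)\in P$, let $i$ be a site, and let $U_i$ be a set of customers of total demand $W_i>0$. Put $e_i=1-y(i)$. Each $u\in U_i$ sends at least $e_i$ units of its assignment to sites other than $i$. We *mark* exactly $e_i$ of these units. Let $z_i(v)$ be the demand-weighted average, over $U_i$, of the marked assignment to $v$. The triangle inequality gives the following.

**Observation 7.** *We have $z_i(i)=0$, $z_i(v)\le y(v)$, $\sum_vz_i(v)=e_i$, and*
$$W_i\sum_vz_i(v)d(i,v)\le(\text{cost of the marked assignments of }U_i)+e_i\sum_{u\in U_i}w(u)d(u,i).$$

Given balls $B_j=B(q_j,t_j)$, $j=1,\dots,n$, assign each node $z$ to the ball that maximizes $t_j-d(q_j,z)$, breaking ties by the smallest index. The nodes assigned to $B_j$ form its *cell*. If $z$ is in the cell of $B_j$, then so is every node on a shortest path from $z$ to $q_j$. Thus the nonempty cells are connected, and contracting them gives a minor of $G$.

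**Lemma 8.** *For $A\subseteq V$, at most $\alpha|A|$ pairs $\{v,v'\}$ are of the form $A\cap B$ with $B$ a ball.*

**Proof.** Take the cells of the balls $B(v,0)$, $v\in A$. Suppose $A\cap B(q,t)=\{v,v'\}$. If $z$ is on a shortest path from $q$ to $v$ or to $v'$, then every node of $A$ nearest to $z$ is within distance $t$ of $q$. So these two paths stay in the cells of $v$ and $v'$, and these cells are adjacent. Now apply (F1). □

**Lemma 9.** *For any finite family of balls there is a graph with no $K_h$ minor, whose nodes are the balls, in which the balls containing any given node of $G$ induce a connected subgraph.*

**Proof.** Contract the nonempty cells. Attach each ball $B_j$ with an empty cell, as a pendant node, to the ball whose cell contains $q_j$. This creates no $K_h$ minor.

Let $v\in B_j$, and let $z$ be on a shortest path from $q_j$ to $v$. If $z$ is in the cell of $B_k$, then
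$$t_k-d(q_k,z)\ge t_j-d(q_j,z)\ge d(z,v),$$
so $v\in B_k$. Hence $B_j$ is joined, through balls containing $v$, to the ball whose cell contains $v$. □

## 3. Rounding a fractional point

In this section we prove the following.

**Theorem 10.** *For $0<\eta<1$ there is a positive integer $s\le(h/\eta)^{O(1)}$ with the following property. For $(x,y)\in P^s$ and $F'\subseteq F$, there are independent random sets $S_1,\dots,S_m\subseteq F'$, each with at most $s$ elements, such that $S=\bigcup_jS_j$ and $N=\sum_j|S_j|$ satisfy*

(i) $y(F')\le\mathbb EN\le(1+\eta)y(F')$;

(ii) $\Pr(S\cap B\ne\emptyset)\ge(1-\eta)\,x(u,B\cap F')$ *for every ball $B$ and every customer $u$.*

Put $\theta=\eta/4$ and $\kappa=\theta^{-2}$. A ball $B$ is *light* if $y(B\cap F')\le\kappa$.

### 3.1. A fractional separator theorem

**Lemma 11.** *There is a number $\mu\le(h/\eta)^{O(1)}$, depending only on $h$ and $\eta$, and a partition $F_0,F_1,F_2,\dots$ of $F'$ such that*

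(a) $y(F_0)\le\theta^3y(F')$, *and $y(F_j)\le\mu$ for $j\ge1$;*

(b) $\sum_{1\le j<k}y(B\cap F_j)\,y(B\cap F_k)\le\theta^2$ *for every light ball $B$.*

**Proof.** Give an unordered pair of distinct sites $v,v'\in F'$ the weight $y(v)y(v')$. We first bound the total weight $\Omega$ of the pairs that lie in some light ball.

Form $A$ by taking each $v\in F'$ independently with probability $y(v)/(2\kappa)$. If $v$ and $v'$ lie in a light ball $B$, then $A\cap B=\{v,v'\}$ with probability at least $y(v)y(v')/(8\kappa^2)$. By Lemma 8, $\Omega/(8\kappa^2)\le\alpha y(F')/(2\kappa)$. Thus $\Omega\le4\alpha\kappa y(F')$.

Now choose light balls one at a time. A pair is *covered* when it lies in a chosen ball. As long as some light ball contains uncovered pairs of total weight more than $\theta^2$, choose it. The number $n$ of chosen balls is at most $\Omega/\theta^2\le4\alpha\theta^{-4}y(F')$.

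Apply (F2), with $t=(16\alpha h^{3/2}\theta^{-9})^2$, to the graph that Lemma 9 gives for the chosen balls. Let $F_0$ consist of the sites of $F'$ that lie in a removed ball. Then
$$y(F_0)\le\kappa\cdot4h^{3/2}n/\sqrt t\le\theta^3y(F').$$

For a site of $F'\setminus F_0$, all chosen balls containing it belong to one remaining component. Let each component define the piece formed by these sites, and let each site in no chosen ball be a piece by itself. Every piece has mass at most $\mu=\kappa t$. A pair with its two sites in different pieces is uncovered, so (b) follows from the stopping rule. □

### 3.2. Rounding one piece

**Lemma 12.** *Let $H\subseteq F$, $0<\theta<1$, and $(x,y)\in P^s$ with $s\ge \max(1,y(H)/\theta^2)$. There are a random point $(x^*,y^*)\in P$ with mean $(x,y)$ and a random set $Y\subseteq H$ such that $|Y|\le s$ and $y^*=1$ on $Y$. Moreover, with probability at least $1-\theta$,*
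$$x^*(u,H\setminus Y)\le\theta\quad\text{for all }u\in U.\tag{4}$$

**Proof.** Let $Y$ be the set of answers so far that lie in $H$. While fewer than $s$ queries have been made and some customer violates (4) at the current point, query that customer.

Each query enlarges $Y$ with probability more than $\theta$, and $\mathbb E|Y|\le\mathbb Ey^*(H)=y(H)$. So the expected number of queries is at most $y(H)/\theta$. The probability of making $s$ of them is therefore at most $\theta$. □

### 3.3. Proof of Theorem 10

Let $s=\lceil\mu/\theta^2\rceil$. We take the following sets, all independently.

- For each $j\ge1$, a set $Y_j$ obtained from Lemma 12 with $H=F_j$, starting each time from $(x,y)$.
- For each $j\ge1$ and $v\in F_j$, the set $\{v\}$ with probability $y(v)-\Pr(v\in Y_j)$.
- For each $v\in F_0$, the set $\{v\}$ with probability $\min(1,y(v)/\theta^2)$.
- For each $v\in F'$, the set $\{v\}$ with probability $\theta y(v)$.

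A singleton that is not taken is replaced by $\emptyset$. Lemma 11(a) gives $y(F')\le\mathbb EN\le(1+2\theta)y(F')$, which proves (i).

For (ii), fix $u$ and $B$. Put $q=x(u,B\cap F')$ and $q_j=x(u,B\cap F_j)$.

*Case 1. $B$ is not light.* The sets of the fourth kind all miss $B$ with probability at most $e^{-1/\theta}\le\theta$.

*Case 2. $q_0\ge\theta q$.* The sets of the third kind meet $B$ with probability at least $1-e^{-q/\theta}$. By concavity this is at least $(1-e^{-1/\theta})q\ge(1-\theta)q$.

*Case 3. $B$ is light and $q_0<\theta q$.* Fix $j\ge1$, and let $(x^*,y^*)$ be the point that accompanies $Y_j$. Write $q_j=a+b$, where
$$a=\mathbb E\,x^*(u,B\cap Y_j),\qquad b=\mathbb E\,x^*(u,(B\cap F_j)\setminus Y_j).$$
The set $Y_j$ meets $B$ with probability at least $a$, and $b\le2\theta$ by Lemma 12. Also,
$$y(v)-\Pr(v\in Y_j)=\mathbb E[y^*(v);\,v\notin Y_j]\ge\mathbb E[x^*(u,v);\,v\notin Y_j].$$
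So the sets of the first two kinds inside $F_j$ meet $B$ with probability at least
$$1-(1-a)e^{-b}\ge(a+b)(1-b)\ge(1-2\theta)q_j.$$

These events are independent for different $j$. Let $q'=q-q_0$. By Lemma 11(b), $\sum_{1\le j<k}q_jq_k\le\min(\theta^2,q'^2)\le\theta q'$. Hence
$$\Pr(S\cap B\neq\emptyset)\ge(1-2\theta)q'-\theta q'\ge(1-4\theta)q.\qquad\square$$

## 4. Nearly integral points

The next lemma holds in any metric. It is the only place where the extra center is needed.

**Lemma 13.** *Let $0<\varepsilon\le1/10$, $(x,y)\in P$, and $A=\{v:y(v)\ge1-\varepsilon^2\}$. If $x(u,A)\ge1-\varepsilon^2$ for every customer $u$, then $\mathrm{OPT}_{p+1}\le(1+O(\varepsilon))c(x)$.*

**Proof.** We have $\mathrm{cost}(A)\le c(x)/(1-\varepsilon^2)$, so we may assume $j=|A|-p\ge2$. Partition the customers into sets $U_i$, $i\in A$, according to a nearest node of $A$. Define $W_i$, $e_i\le\varepsilon^2$ and $z_i$ as in Observation 7. If $U_i=\emptyset$, put $W_i=0$ and let $z_i$ place mass $e_i$ on another node of $A$.

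Let $\zeta=\sum_{i,v}W_iz_i(v)d(i,v)$. Every customer sends at least $1-2\varepsilon^2$ unmarked units to $A$, so Observation 7 gives
$$\mathrm{cost}(A)+\zeta\le(1+O(\varepsilon^2))c(x).\tag{5}$$

A *move* opens a site $v$, its *hub*, and closes a set $L\subseteq A\setminus\{v\}$ of *leaves*. Its *price* is $\sum_{i\in L}W_id(i,v)$. This bounds the increase in cost when the customers of the leaves are sent to $v$. Its *gain* is $|L|$ if $v\in A$, and $|L|-1$ otherwise.

We form a weighted family of moves. For $v\in A$, give the move $(v,\{i\})$ weight $z_i(v)$. For $v\notin A$, take the moves $(v,\{i:z_i(v)>t\})$, $0\le t<y(v)$, weighted by the Lebesgue measure of the values of $t$. The total weighted gain is
$$\sum_{i\in A}e_i-y(F\setminus A)=|A|-y(F)\ge j.$$

Discard the moves whose gain is not positive, and scale the weights down until the total weighted gain is exactly $j$. The total weighted price is at most $\zeta$, and each node is a leaf in moves of total weight at most $\varepsilon^2$. Call $v\in A$ *popular* if it is the hub of moves of total weight more than $\varepsilon$. There are at most $j/\varepsilon$ popular nodes.

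Starting from $A$, we perform moves that never close a popular node or a previous hub. Suppose that the moves performed so far have total gain $j-n$, with $n\ge1$. They have closed at most $2j$ nodes and used at most $j$ hubs. In the weighted family, remove all popular nodes, closed nodes and previous hubs from the sets of leaves. Then discard the moves whose hub is closed or whose gain is not positive. The weighted gain drops by at most
$$\varepsilon^2(j/\varepsilon+3j)+2\varepsilon j\le4\varepsilon j.$$
So some remaining move has price at most $\pi$ times its gain, where $\pi=\zeta/((1-4\varepsilon)j)$.

If its gain is at most $n$, perform it. Otherwise perform it with only its $n$ cheapest leaves, and stop. This last move has price at most $\pi n$ and gain at least $n-1$.

The process ends with total gain at least $j-1$ and total price at most $\pi j$. Thus at most $p+1$ centers are open, and (5) bounds their cost. □

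## 5. Proof of Theorem 2

We may assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/10$. Let $s$ be given by Theorem 10 for $\eta=\varepsilon^4$, and put $r=6s\varepsilon^{-17}$. Let $(x,y)\in P^r$, $C=c(x)$ and $M=\mathrm{OPT}_{p+1}$. We will prove that
$$M\le C+O(\varepsilon)M.\tag{6}$$
The theorem follows after rescaling $\varepsilon$. We may assume $C<M$. Since $C\ge\mathrm{cost}(F)$, this implies $p<|F|$.

### 5.1. A reference solution

Let $k_0=\max(1,p-1/\varepsilon)$, and consider the lower convex envelope of $k\mapsto\mathrm{OPT}_k$ on $\{k_0,\dots,|F|\}$. Let $-\lambda$ be its slope on $[p,p+1]$. On this range, $\mathrm{OPT}_k+\lambda k$ attains its minimum $\Lambda$ both at some $k_-\le p$ and at some $k_+\ge p+1$. If $\lambda=0$, then $M\le \mathrm{OPT}_{k_-}=\mathrm{cost}(F)\le C$. So $\lambda>0$.

Adding centers does not increase the cost. Hence, for every nonempty $X\subseteq F$,
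$$\mathrm{cost}(X)+\lambda\max(|X|,p)\ge\Lambda=\mathrm{OPT}_{k_-}+\lambda k_-\ge M+\lambda p-\lambda/\varepsilon.\tag{7}$$

Put $\Delta=M/\lambda$, and let $T$ be an optimal set of $k_+$ centers. Then $\mathrm{cost}(T)\le M$, and $T$ minimizes $\mathrm{cost}(X)+\lambda|X|$ among the sets of size at least $k_0$. Partition the customers into clusters $U_i$, $i\in T$, according to a nearest center. Define
$$W_i=\sum_{u\in U_i}w(u),\qquad a_i=\sum_{u\in U_i}w(u)d(u,i),\qquad R_i=d(i,T\setminus\{i\}).$$
Neither removing $i$ nor replacing it by another site improves $T$. Therefore
$$W_iR_i\ge\lambda,\qquad a_i\le\sum_{u\in U_i}w(u)d(u,v)\quad\forall v\in F.\tag{8}$$

Let $C_i$ be $a_i$ plus the part of $c(x)$ due to $U_i$, so that $\sum_iC_i\le2M$. Let $\bar x_i(v)=\sum_{u\in U_i}w(u)x(u,v)/W_i$. By the triangle inequality,
$$W_i\sum_v\bar x_i(v)d(i,v)\le C_i.\tag{9}$$

The sets $D_i=F\cap B(i,\varepsilon R_i)$ are pairwise disjoint. Put
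$$\delta_i=1-\bar x_i(D_i),\qquad\sigma_i=y(D_i)-\bar x_i(D_i).$$
Both numbers are nonnegative. Call $i$ *rigid* if $\delta_i\le\varepsilon^2$ and $\sigma_i\le\varepsilon^2$. Let $T_0$ be the set of rigid centers, and let $F'=F\setminus\bigcup_{i\in T_0}D_i$.

**Lemma 14.** $\sum_{i\in T}\delta_i\le2\Delta/\varepsilon$, $\ |T\setminus T_0|\le4\Delta/\varepsilon^3$, *and* $y(F')\le5\Delta/\varepsilon^3$.

**Proof.** By (8) and (9), $\delta_i\le C_i/(\varepsilon\lambda)$. This gives the first bound. Since $y(F)\le|T|$,
$$\sum_{i\in T}\sigma_i+y\Big(F\setminus\bigcup_{i\in T}D_i\Big)=y(F)-|T|+\sum_{i\in T}\delta_i\le2\Delta/\varepsilon.$$
The second bound follows. The third follows from this inequality and $y(D_i)\le1+\sigma_i$. □

To *merge* a point of $P$ is to collapse each $D_i$, $i\in T_0$, onto $i$. That is, we set $x'(u,i)=x(u,D_i)$ and $y'(i)=\min(1,y(D_i))$. The variables of the other sites of $D_i$ are set to zero, and nothing changes on $F'$. The merged point $(x',y')$ is in $P$, and $c(x')$ is a linear function of $x$.

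**Lemma 15.** $c(x')\le C+9\varepsilon M$.

**Proof.** Let $i\in T_0$. If $u\notin U_i$, then $R_i\le2d(u,i)$. So $d(u,i)\le(1+3\varepsilon)d(u,v)$ for every $v\in D_i$. Over all rigid centers, these assignments add at most $3\varepsilon C$ to the cost.

Now consider the customers of $U_i$. Let $\gamma=C_i/(\varepsilon W_i)$ and $I=D_i\cap B(i,\gamma)$. For $v\in I$, (8) gives
$$\sum_{u\in U_i}w(u)x(u,v)\big(d(u,i)-d(u,v)\big)\le\sum_{u\in U_i}w(u)\big(y(v)-x(u,v)\big)\big(d(u,v)-d(u,i)\big).$$
The right-hand side is at most $\gamma W_i(y(v)-\bar x_i(v))$. Summing over $I$ gives at most $\gamma W_i\sigma_i\le\varepsilon C_i$.

By (9), $y(D_i\setminus I)\le\bar x_i(D_i\setminus I)+\sigma_i\le2\varepsilon$. So the assignments of $U_i$ to $D_i\setminus I$ add at most $2\varepsilon a_i$. The total increase is at most $3\varepsilon C+3\varepsilon\sum_iC_i\le9\varepsilon M$. □

### 5.2. The case $\Delta\le s\varepsilon^{-7}$

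Keep $T_0$, $F'$ and the sets $D_i$ fixed. For a point $(\hat x,\hat y)\in P$ with merged point $(\hat x',\hat y')$, define
$$\Phi=\sum_{v\in F'}\hat y(v)^2+\sum_{i\in T_0}\big((1-\hat y(D_i))^+\big)^2,\qquad \psi(u)=\sum_v\hat x'(u,v)\big(1-\hat y'(v)\big)^2.$$
Start at $(x,y)$. While fewer than $r$ queries have been made and some customer has $\psi(u)>\varepsilon^6$, query that customer.

**Claim.** *Querying $u$ increases the expectation of $\Phi$ by at least $\psi(u)$.*

**Proof.** Each term of $\Phi$ is a convex function $\varphi$ of a martingale $z$, where $z=\hat y(v)$ or $z=\hat y(D_i)$. Its expected increase is the expectation of the nonnegative quantity
$$\varphi(z_{\rm new})-\varphi(z)-\varphi'(z)(z_{\rm new}-z).$$
If the answer is $v$, respectively lies in $D_i$, then $z_{\rm new}\ge1$, and this quantity is at least $((1-z)^+)^2$. These events have probability $\hat x'(u,v)$, respectively $\hat x'(u,i)$. □

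On the other hand,
$$0\le\Phi\le\hat y(F')+\sum_{i\in T_0}\Big(1-\frac1{W_i}\sum_{u\in U_i}w(u)\hat x(u,D_i)\Big).$$
The right-hand side is affine, and by Lemma 14 its initial value is at most $6\Delta/\varepsilon^3$. So the expected number of queries is at most $6\Delta\varepsilon^{-9}\le\varepsilon r$.

Hence, with probability at least $1-\varepsilon$, the final point has $\psi(u)\le\varepsilon^6$ for every $u$. The expected cost of the final merged point is $c(x')$. So one such outcome has merged cost at most $c(x')/(1-\varepsilon)$. In that merged point, each customer sends at most $\varepsilon^6/\varepsilon^4=\varepsilon^2$ units to sites with $\hat y'(v)<1-\varepsilon^2$. Lemmas 13 and 15 now give (6).

### 5.3. The case $\Delta>s\varepsilon^{-7}$

Apply Theorem 10 to $(x,y)$ and $F'$, obtaining $S$ and $N$. We build a solution $X$ from $S\cup T_0$ by closing some rigid centers and then opening some nonrigid ones.

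*Closing rigid centers.* For $i\in T_0$, apply the marking of Observation 7 to $(x',y')$ and $U_i$. Here $e_i=1-y'(i)\le\delta_i\le\varepsilon^2$. Put
$$\zeta_i=W_i\sum_vz_i(v)d(i,v),\qquad A_i=F'\cap B\big(i,(1-\varepsilon)\lambda/W_i\big).$$

**Lemma 16.** *Each site lies in at most $1/\varepsilon$ of the sets $A_i$.*

**Proof.** Suppose that $v$ lies in $1/\varepsilon+1$ of them. In $T$, replace the corresponding centers by $v$. The new set has at least $k_0$ elements, and $\mathrm{cost}(\cdot)+\lambda|\cdot|$ changes by at most
$$(1/\varepsilon+1)(1-\varepsilon)\lambda-\lambda/\varepsilon<0.$$
This contradicts the choice of $T$. □

Averaging Theorem 10(ii) over $U_i$, we get
$$\Pr\big(d(i,S\cap A_i)\le t\big)\ge(1-\eta)z_i(A_i\cap B(i,t))\quad\text{for all }t\ge0.$$
We *close* $i$ on an event of probability exactly $(1-\eta)z_i(A_i)$, chosen where $d(i,S\cap A_i)$ is smallest. Ties at the threshold are broken by an independent coin. Otherwise $i$ is *kept*. This decision depends only on $S\cap A_i$ and the coin. Comparing distribution functions gives
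$$\mathbb E[d(i,S);\ i\text{ closed}]\le\sum_{v\in A_i}z_i(v)d(i,v).$$

If $z_i(v)>0$ and $v\notin A_i$, then $v$ is in $F'\setminus A_i$ or is another rigid center. In both cases $\lambda\le W_id(i,v)/(1-\varepsilon)$, by the definition of $A_i$ or by (8). Therefore
$$\lambda\Pr(i\text{ kept})+W_i\,\mathbb E[d(i,S);\ i\text{ closed}]\le\lambda(1-e_i)+\frac{\zeta_i}{1-\varepsilon}+\eta\lambda e_i.\tag{12}$$

Let $S'$ consist of $S$ and the kept centers. A rigid center is closed with probability at most $\varepsilon^2$. So, for every ball $B$ and customer $u$,
$$\Pr(S'\cap B=\emptyset)\le\begin{cases}1-x'(u,B)+\eta&\text{if }B\cap T_0=\emptyset,\\ \varepsilon^2&\text{otherwise.}\end{cases}\tag{13}$$

*Opening nonrigid centers.* Define $C'_i$ like $C_i$, with $x'$ in place of $x$. By Lemma 15, $\sum_iC'_i\le3M$. For $i\in T\setminus T_0$, put
$$\rho_i=\max(\lambda,\,C'_i/\varepsilon)/W_i.$$
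We *open* $i$ if $d(i,S')\ge\rho_i$. The nodes at distance less than $\rho_i$ from $i$ form a ball. By (13) and the analogue of (9) for $x'$, the center $i$ is opened with probability at most $\varepsilon+\varepsilon^2\le2\varepsilon$.

Let $J$ be the set of opened centers and $X=S'\cup J$. This set is nonempty. Define
$$Z=N+|\{i\in T_0:i\text{ kept}\}|+\Big(p-y(F')-\sum_{i\in T_0}(1-e_i)\Big).$$
The last term is a nonnegative constant, since $1-e_i\le y(D_i)$. Thus $|X|\le Z+|J|$. Also $\mathbb EZ\ge p$, because $\mathbb EN\ge y(F')$ and $\Pr(i\text{ kept})\ge1-e_i$.

**Lemma 17.** $\mathbb E[\mathrm{cost}(X)+\lambda(Z+|J|)]\le C+\lambda p+O(\varepsilon)M$.

**Proof.** For $u\in U_i$, put $m(u)=d(u,i)$ if $i$ is rigid, and $m(u)=d(u,i)+\rho_i$ otherwise. Let $\xi(u)=\min(m(u),d(u,S'))$.

If $i$ is kept, or is nonrigid and not opened, then $d(u,X)\le\xi(u)$. If $i$ is closed, then $d(u,X)\le\xi(u)+d(i,S)$. If $i$ is opened, then $\xi(u)\ge\rho_i-d(u,i)$. In this last case,
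$$\lambda+\sum_{u\in U_i}w(u)d(u,X)\le\lambda+a_i\le\sum_{u\in U_i}w(u)\xi(u)+2a_i.$$
Consequently,
$$\mathbb E[\mathrm{cost}(X)+\lambda|J|]\le\sum_uw(u)\mathbb E\xi(u)+\sum_{i\in T_0}W_i\mathbb E[d(i,S);\ i\text{ closed}]+4\varepsilon M.\tag{14}$$

Integrating (13) over the balls $B(u,t)$, $0\le t<m(u)$, gives
$$\mathbb E\xi(u)\le\sum_vx'(u,v)\min(m(u),d(u,v))+\eta\,m(u)+\varepsilon^2\big(m(u)-d(u,T_0)\big)^+.$$
We multiply by $w(u)$, sum over $u$, and bound the three terms.

- Let $C^*$ be the cost of all marked assignments. In the first term, the marked units of $u\in U_i$ contribute at most $e_id(u,i)$. So the first terms sum to at most $c(x')-C^*+\varepsilon^2M$.
- By Lemma 14, $\sum_uw(u)m(u)\le M+\lambda|T\setminus T_0|+3M/\varepsilon=O(M/\varepsilon^3)$. So the second terms sum to $O(\varepsilon)M$.
- The third term is zero in rigid clusters. In a nonrigid cluster, $d(u,T_0)\ge R_i-d(u,i)\ge\lambda/W_i-d(u,i)$. Hence $m(u)-d(u,T_0)\le2d(u,i)+C'_i/(\varepsilon W_i)$. So the third terms sum to $O(\varepsilon)M$.

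By Observation 7, $\sum_i\zeta_i\le C^*+\varepsilon^2M$, where $C^*\le c(x')\le2M$. By Lemma 14, $\eta\lambda y(F')$ and $\eta\lambda\sum_ie_i$ are $O(\varepsilon)M$. Add $\lambda\mathbb EZ$ to (14), and apply (12) and Theorem 10(i). The result is at most $c(x')+\lambda p+O(\varepsilon)M$, and Lemma 15 finishes the proof. □

**Lemma 18.** $\lambda\,\mathbb E(p-Z)^+=O(\varepsilon)M$.

**Proof.** The variable $Z$ is a function of the independent sets $S_j$ and the coins. By Lemma 16, replacing $S_j$ by $\emptyset$ changes $Z$ by at most $(1+1/\varepsilon)|S_j|$. Counting $i$ as kept makes $Z$ independent of the coin of $i$. This changes $Z$ by $1$ with probability at most $e_i$, and otherwise not at all. So (F3) and Lemma 14 give
$$\mathrm{Var}\,Z\le\frac{4s}{\varepsilon^2}\,\mathbb EN+\sum_{i\in T_0}e_i=O(s\Delta/\varepsilon^5)=O(\varepsilon^2\Delta^2).$$
Since $\mathbb EZ\ge p$, we have $\mathbb E(p-Z)^+\le\sqrt{\mathrm{Var}\,Z}$. Finally, $\lambda\Delta=M$. □

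Now $\max(|X|,p)\le Z+|J|+(p-Z)^+$. Taking expectations in (7) and using Lemmas 17 and 18, we obtain
$$M\le C+O(\varepsilon)M+\lambda/\varepsilon.$$
Since $\lambda/\varepsilon=M/(\varepsilon\Delta)\le\varepsilon M$, inequality (6) holds. This completes the proof of Theorem 2. □

## 6. The maximization case

Here we prove Theorem 3. Since $g_u$ is nonnegative and nonincreasing, there are weights $\omega(u,B)\ge0$, on the balls $B$ centered at $u$, such that the objective equals $\sum\omega(u,B)x(u,B)$. The profit of a set $X$ is then
$$g(X)=\sum_{(u,B):\,B\cap X\ne\emptyset}\omega(u,B).$$
Let $g^*$ be the largest profit of at most $p$ centers. Let $1/\eta\ge2$ be an integer, take $s$ from Theorem 10, and put $r=s\eta^{-4}$. Let $(x,y)\in P^r$ have objective value $\Gamma$. It suffices to show that $\Gamma\le(1+O(\eta))g^*$.

*Case 1. $p\ge s\eta^{-2}$.* Apply Theorem 10 with $F'=F$. Then $\mathbb Eg(S)\ge(1-\eta)\Gamma$. If $|S|>p$, a uniformly random $p$-subset of $S$ has expected profit at least $g(S)p/|S|$. So in all cases $g(S)\le g^*\max(1,N/p)$.

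Since $\mathbb EN\le(1+\eta)p$ and $\mathrm{Var}\,N\le s\,\mathbb EN\le2\eta^2p^2$, we have $\mathbb E\max(1,N/p)\le1+3\eta$. Thus $(1-\eta)\Gamma\le(1+3\eta)g^*$.

*Case 2. $p<s\eta^{-2}$.* Apply Lemma 12 with $H=F$, $\theta=\eta$, and $r$ in place of $s$. Put
$$\beta(B)=1-\prod_{v\in B\cap F}(1-y^*(v)).$$
Pipage rounding [27] turns any $y^*\in[0,1]^F$ with $y^*(F)\le p$ into a set of at most $p$ sites with profit at least $\sum\omega(u,B)\beta(B)$.

We always have $\beta(B)\ge1-e^{-x^*(u,B)}\ge x^*(u,B)/2$. When (4) holds, either $B$ meets $Y$ and $\beta(B)=1$, or $x^*(u,B)\le\eta$. In both cases $\beta(B)\ge(1-\eta)x^*(u,B)$. So the objective value of $x^*$ is always at most $2g^*$, and with probability at least $1-\eta$ it is at most $g^*/(1-\eta)$. Its mean is $\Gamma$, and the bound follows. □

## 7. Two families of fractional points

Here we prove Theorem 4. In both families every node is a site and every customer has demand $1$.

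(i) Take $m>r$ stars, each with $\ell\ge2$ leaves and edges of length $1$. Join their hubs in a chain by edges of length $2$. The customers are the leaves, and $p=m\ell-1$. A solution either omits two leaves, or omits one leaf and opens no hub. So $\mathrm{OPT}_p\ge2$.

Put $\pi=1/((m-r)(\ell-1))$. Independently in each star, with probability $\pi$ open only the hub and assign the leaves to it. Otherwise open all the leaves and assign each to itself. Every outcome satisfies (2) and (3), and each variable depends on only one star. Conditional on any values of at most $r$ variables, the expectation of $y(F)$ is at most
$$m\ell-(m-r)\pi(\ell-1)=p.$$
So the moments of this distribution satisfy every product of a constraint with at most $r$ factors, each a variable or one minus a variable. That is, they are feasible for level $r$ of the Sherali–Adams hierarchy. Their cost is $m\ell\pi$, which tends to $1$ as $m$ and $\ell$ grow.

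(ii) Let $m$ be a multiple of $6$. Take $m$ cycles with four nodes and edges of length $1$, and join them in a chain by edges of length $2$. Every node is a customer, and $p=4m/3$. Set $y=1/3$ everywhere, and assign each node equally to itself and its two neighbors on its cycle. This point has cost $8m/3$. The value $\mathrm{LP}^0_p$ is positive because $p<|U|$.

In an integral solution, the customers of a cycle containing $k$ centers pay at least $6-2k$. With $9p/8=3m/2$ centers, the total cost is therefore at least $3m=\frac98\cdot\frac{8m}3$. □

## 8. Concluding remarks

On networks that exclude a fixed minor, a bounded number of rounds and one extra center reduce the gap of (1)–(3) to $1+\varepsilon$. For a given instance, the extra center matters only for a few values of $p$.

**Corollary 19.** *Let $G$ have no $K_h$ minor, let the lengths and demands be integers, and suppose $\mathrm{OPT}_1>0$. With $r$ as in Theorem 2, we have*
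$$\mathrm{LP}^r_p\le\mathrm{OPT}_p\le(1+\varepsilon)^2\,\mathrm{LP}^r_p$$
*for all but at most $1+\log_{1+\varepsilon}\mathrm{OPT}_1$ values of $p$.*

**Proof.** The numbers $\mathrm{OPT}_p$ form a nonincreasing sequence of nonnegative integers. So $\mathrm{OPT}_p>(1+\varepsilon)\mathrm{OPT}_{p+1}$ holds for at most that many values of $p$. For the others, apply Theorem 2. □

The proof of Theorem 2 uses an optimal solution as a reference. It bounds the value of the relaxation, and we do not claim a faster algorithm than that of [10]. We have made no attempt to optimize the exponent in $r$. It remains open whether an analogous statement holds with nonuniform opening costs.
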